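\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[The Kurdyka inequality via error bounds]{The Kurdyka inequality via error bounds of arbitrary exponent}
\author{Claude}
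\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent{\bf Abstract.}
Let $f$ be the sum of a $C^\infty$ function and a closed semialgebraic, or definable, function. We first prove that the level-set subdifferential error bound (LSEB) at a local minimizer implies the Kurdyka inequality, whatever its exponent, provided that the solution set has zero two-dimensional Hausdorff measure. The same is true for H\"older subregularity of $\partial f$ at any stationary point, with no separation of stationary values. For smooth functions of two variables, no condition on the solution set is needed, and the error bound can be replaced by non-flatness. Then we deduce that descent sequences have finite length and that Moreau envelopes inherit the inequality. Finally, examples show that the dimension two is sharp, and that the convergence result cannot be obtained from the usual Kurdyka--{\L}ojasiewicz property.\par}

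\section{Introduction}

Convergence proofs for descent methods usually rest on one of two kinds of inequality. Error bounds, in the tradition of Luo and Tseng \cite{LT}, estimate the distance to the solution set by the size of a subgradient. Gradient inequalities, in the tradition of {\L}ojasiewicz \cite{Loj} and Kurdyka \cite{Kur}, compare the subgradient with the function value. The Kurdyka--{\L}ojasiewicz (KL) property holds for closed definable functions \cite{BDLS} and forces descent sequences to have finite length \cite{ABS}. Smoothness alone is no substitute, since gradient trajectories of a $C^\infty$ function on the plane can spiral towards a circle \cite{PdM,AMA}. Among error bounds, we consider the level-set subdifferential error bound (LSEB) of Zhu et al.\ \cite{Zhu},
$$d^\gamma(x,\lev_{\le f(\bar x)}f)\le\mu\,d(0,\partial f(x)),$$
and H\"older subregularity of $\partial f$, in which the level set is replaced by the set of stationary points; see \cite{LMZ}.

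The passage from an error bound to the KL property is understood for convex functions \cite{BNPS} and for small exponents. For $\gamma=1$, it was obtained by Li and Pong \cite{LP} under separation of stationary values, and by Drusvyatskiy et al.\ \cite{DIL} under prox-regularity. Rebjock and Boumal \cite{RB} showed that this case amounts to the Morse--Bott property at minimizers of $C^2$ functions. Bai et al.\ \cite{Bai} treated weakly and approximately convex functions.

Wang et al.\ \cite{Wang} proved that the LSEB passes to Moreau envelopes, as KL exponents do \cite{YLP}. For prox-regular functions they derived from the LSEB a gradient inequality with exponent $\max\{\frac{\gamma}{1+\gamma},\frac\gamma2\}$. This is a KL exponent only when $\gamma<2$, whereas the function $x^4$ already requires $\gamma=3$. They also proposed to find functions that satisfy the LSEB without the KL inequality, and to study the convergence of algorithms on them. Behind this lies a basic question: when does an error bound of arbitrary exponent force descent methods to converge?

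We show that the dimension of the solution set gives a sharp answer. Let $f=g+h$, where $g$ is $C^\infty$ and $h$ is closed and definable. We assume neither analyticity of $g$ nor prox-regularity of $h$. Our main result, Theorem \ref{main}, is that \emph{an error bound of any exponent implies the Kurdyka inequality if the solution set has zero two-dimensional Hausdorff measure}. Descent sequences then have finite length (Theorem \ref{descent}). For smooth $f$, the condition on the solution set can be dropped when the Hessian has nullity at most two. Moreover, every non-flat smooth function of two variables satisfies the Kurdyka inequality, with no error bound at all (Theorem \ref{plane}).

On the other hand, the implication fails for suitable smooth functions on every solution manifold of dimension at least two and positive codimension, and gradient descent can then fail to converge (Example \ref{ex2} and Corollary \ref{sharp}). The desingularizing function that we obtain is not concave in general, and Example \ref{ex1} shows that it cannot be. Thus our convergence theorem covers smooth functions to which the analysis of \cite{ABS} does not apply.

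Two ingredients of the proof are classical. The replacement of a smooth function by its Taylor polynomials on a grid comes from Yomdin's quantitative Sard theory \cite{Yom}. The use of curves of near-critical points (talwegs), and of their intersections with hyperplanes, comes from \cite{Kur,DK,BDLM}. These methods treat one scale $\eps$ at a time, and bound its contribution to the length by $O(\eps^{-\kappa})$ for every $\kappa>0$. We need contributions that are summable over all dyadic scales. The new step is to count all scales at once on each coordinate hyperplane, with a bound that is integrable in the position of the hyperplane (Lemmas \ref{packing} and \ref{scales}).

Section \ref{s2} collects definitions and facts on definable sets. Section \ref{s3} proves the Kurdyka inequality. Section \ref{s4} treats descent sequences and Moreau envelopes and contains the examples. Section \ref{s5} lists some remaining questions.

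\section{Preliminaries}\label{s2}

We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for open balls, and $d(x,A)$ for the distance to a set, with $d(x,\emptyset)=\infty$. The Lebesgue outer measure of a subset $E$ of $\R$ or $\R^2$ is $|E|$, and $\cH^2$ is the two-dimensional Hausdorff measure. For $E\subseteq\R$, let $\cN(E,\delta)$ be the least number of closed intervals of length $\delta$ that cover $E$. Points count as intervals. We put
$$\Pi_i(x)=x_i,\qquad \Pi_{il}(x)=(x_i,x_l),\qquad \eps_j=2^{-j}\quad(j\ge0).$$
The letters $c$, $C$ and $M$ denote positive constants that may change from one occurrence to the next.

For a proper closed function $f:\R^n\to(-\infty,\infty]$ with limiting subdifferential $\partial f$ \cite{RW}, set
\begin{gather*}
\sigma_f(x)=d(0,\partial f(x)),\qquad \crit f=\{x:0\in\partial f(x)\},\\
\lev_{\le\alpha}f=\{x:f(x)\le\alpha\},\qquad
U_f(\bar x,\eta)=\{x\in B(\bar x,\eta):|f(x)-f(\bar x)|<\eta\}.
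\end{gather*}
We write $\sigma$ for $\sigma_f$ when $f$ is clear.

\begin{definition}
The function $f$ satisfies the \emph{LSEB} at $\bar x\in\dom\partial f$ with exponent $\gamma>0$ if there are $\mu,\nu>0$ such that
$$d^\gamma(x,\lev_{\le f(\bar x)}f)\le\mu\,\sigma(x)$$
for all $x$ near $\bar x$ with $f(\bar x)<f(x)<f(\bar x)+\nu$. The mapping $\partial f$ is \emph{H\"older subregular} at $\bar x\in\crit f$ if there are $\gamma,\mu>0$ such that $d^\gamma(x,\crit f)\le\mu\,\sigma(x)$ for all $x$ near $\bar x$.
\end{definition}

Both conditions become weaker as $\gamma$ increases, so nothing is lost by excluding $\gamma=0$.

\begin{definition}\label{defK}
The function $f$ satisfies the \emph{Kurdyka inequality} at $\bar x\in\dom f$ if there are $\eta>0$ and a continuous function $\psi:[-\eta,\eta]\to(0,\infty]$ with finite integral such that
$$\psi\big(f(x)-f(\bar x)\big)\,\sigma(x)\ge1\qquad\text{for all }x\in U_f(\bar x,\eta)\setminus\crit f.$$
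\end{definition}

The desingularizing function is $\varphi(s)=\int_0^s\psi$. Infinite values of $\psi$ are allowed because there may be other stationary values near $f(\bar x)$. If $\psi$ is finite on $(0,\eta)$, then $\varphi$ is $C^1$ there and we recover the inequality of \cite{Kur,BDLM}. The KL property of \cite{ABS} requires in addition that $\varphi$ be concave, and a KL exponent $\theta\in[0,1)$ means that $\varphi(s)=Cs^{1-\theta}$.

We shall prove the following stronger property, which replaces concavity in the analysis of algorithms.

\begin{definition}\label{defS}
The function $f$ has \emph{summable near-critical values} at $\bar x\in\dom f$ if, for some $\eta>0$, the sets $V_j=\{f(x):x\in U_f(\bar x,\eta),\ \sigma(x)\le\eps_j\}$ satisfy
\begin{equation}\label{sum}
\sum_{j\ge0}\eps_j\,\cN(V_j,\eps_j^2)<\infty .
\end{equation}
\end{definition}

Each term in \eqref{sum} is finite, so only large $j$ matter. Our standing assumption is:
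\begin{enumerate}
\item[(A)] $f=g+h$, where $g\in C^\infty(\R^n)$, and $h:\R^n\to(-\infty,\infty]$ is proper, closed and definable in an o-minimal structure on the real field.
\end{enumerate}
Semialgebraic functions $h$ are the main example. The graph of $\partial h$ is definable, and $\partial f=\nabla g+\partial h$ by \cite[Exercise 8.8]{RW}. We use the following facts. For (D1)--(D3), see \cite{vdD}; (D4) is \cite[Proposition 4 and Corollary 9]{BDLS}.
\begin{enumerate}
\item[(D1)] The members of a definable family of sets have a uniformly bounded number of connected components, and these components are path connected.
\item[(D2)] A definable family of surjections has a definable family of right inverses.
\item[(D3)] For a definable family of maps from subsets of $\R$ to $\R^m$, there is $M$ such that the domain of each member splits into at most $M$ points and open intervals, with the map $C^1$ and each of its coordinates monotone on each open interval.
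\item[(D4)] The domain of a proper closed definable function $F$ splits into finitely many definable $C^1$ manifolds $X$ on which $F$ is $C^1$. For $x\in X$ and $v\in\partial F(x)$, the orthogonal projection of $v$ onto $T_xX$ is the gradient of $F|_X$ at $x$.
\end{enumerate}

Assume (A) and fix an integer $k\ge1$. Let $T_z$ be the Taylor polynomial of degree $k$ of $g$ at $z$, and put $f_z=T_z+h$ and $\sigma_z=\sigma_{f_z}$. For $x\in\dom\partial h$ and $z$ in a fixed bounded set, Taylor's formula gives a constant $L$ with
\begin{equation}\label{taylor}
|f(x)-f_z(x)|+|\sigma(x)-\sigma_z(x)|\le L\|x-z\|^k .
\end{equation}
The map $z\mapsto T_z$ need not be definable. When applying (D1)--(D3), we treat $z$ and the coefficients of $T_z$ as independent parameters, together with any radii, thresholds and cubes that occur. The resulting bounds are uniform in all these parameters.

\section{From error bounds to the Kurdyka inequality}\label{s3}

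We begin by relating Definitions \ref{defK} and \ref{defS}.

\begin{lemma}\label{StoK}
If a proper closed function $f$ has summable near-critical values at $\bar x$, then it satisfies the Kurdyka inequality at $\bar x$. If, in addition, $f$ is continuous on its domain and satisfies the LSEB at $\bar x$, then $\psi$ can be chosen finite on $(0,\eta]$.
\end{lemma}

\begin{proof}
Let $f(\bar x)=0$ and define
$$\psi(s)=1+\sum_{j\ge0}2\eps_j^{-1}\max\{0,\,1-\eps_j^{-2}d(s,V_j)\}.$$
The integral of the $j$th term is at most $6\eps_j\cN(V_j,\eps_j^2)$, so $\psi$ is integrable on $[-\eta,\eta]$. The sets $V_j$ decrease. Hence the sum is locally finite outside $V_\infty=\bigcap_j\cl V_j$. On $V_\infty$ we have $\psi=\infty$, and $\psi$ is lower semicontinuous. Thus $\psi$ is continuous.

If $x\in U_f(\bar x,\eta)$ and $\eps_{j+1}<\sigma(x)\le\eps_j$, then $\psi(f(x))\ge2\eps_j^{-1}>1/\sigma(x)$. The case $\sigma(x)>1$ follows from $\psi\ge1$.

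For the last assertion, shrink $\eta$ so that the LSEB applies. If $s\in V_\infty$ were positive, there would be a bounded sequence along which $f\to s$ and $d(\cdot,\lev_{\le0}f)\to0$. Continuity at a cluster point would give $s\le0$.
\end{proof}

For the rest of this section, (A) is in force. The next lemma is a form of the talweg estimate.

\begin{lemma}\label{section}
Let $\mathcal A$ be a definable family of subsets of $\dom\partial h$. There is $M$ with the following property. If $A\in\mathcal A$, $z\in\R^n$, $\sigma_z\le\eps$ on $A$, and $J\subseteq\R$ is a finite union of intervals, then
$$|f_z(A)\cap J|\le M\eps\sum_{i=1}^n\big|\Pi_i\big(\{x\in A:f_z(x)\in J\}\big)\big| .$$
\end{lemma}

\begin{proof}
By (D2), choose $\theta:f_z(A)\to A$ with $f_z(\theta(s))=s$, and split its domain into at most $M$ pieces as in (D3). For all but finitely many $s$, the curve $\theta$ stays near $s$ in one of the manifolds given by (D4) for $f_z$. For such $s$ we have $1=\langle v,\theta'(s)\rangle$ for every $v\in\partial f_z(\theta(s))$, and hence $1\le\eps\sum_i|\theta_i'(s)|$. On each open piece $I$, monotonicity of the coordinates gives
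$$|I\cap J|\le\eps\sum_i\int_{I\cap J}|\theta_i'|=\eps\sum_i|\theta_i(I\cap J)| .$$
It remains to sum over the pieces.
\end{proof}

The error bound will be used only through the following property.

\begin{definition}
A bounded definable set $K\subseteq\dom\partial h$ is \emph{thin for $f$} with exponent $b>0$ if there is $C$ such that
\begin{equation}\label{thin}
\big|\Pi_{il}\big(\{x\in K:\sigma(x)\le\eps\}\big)\big|\le C\eps^b\qquad\text{for all }i\ne l\text{ and }\eps>0 .
\end{equation}
\end{definition}

Since $K$ is bounded, it suffices to check \eqref{thin} for small $\eps$.

\begin{lemma}\label{EBthin}
Let $D\subseteq\dom\partial h$ be definable, $Z=D\cap\crit f$ and $\bar x\in Z$. Suppose that $\cH^2(\cl Z\cap B(\bar x,4\eta))=0$ and
\begin{equation}\label{EB}
d^\gamma(x,Z)\le\mu\,\sigma(x)\qquad\text{for all }x\in D\cap B(\bar x,4\eta).
\end{equation}
Then $D\cap B(\bar x,\eta)$ is thin for $f$ with exponent $1/(2\gamma)$.
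\end{lemma}

\begin{proof}
Fix $\Pi=\Pi_{il}$ and a Taylor degree $k>4n\gamma$. Put $Z_\rho=Z\cap B(\bar x,\rho)$ and
$$v(\rho,\delta)=\big|\Pi(Z_\rho)+(-\delta,\delta)^2\big| .$$
We claim that for small $\delta$, uniformly in $\rho\le3\eta$,
\begin{equation}\label{vol}
v(\rho,\delta)\le v(\rho+\delta^2,\delta^2)+C\delta^{1/2}.
\end{equation}
Let $\eps=\delta^{2\gamma}/(3\mu)$. Cover $B(\bar x,\rho)$ by at most $C\delta^{-1/2}$ cubes $Q$ of side $\delta^{1/(2n)}$, with centers $z_Q$, and set
$$A_Q=\{x\in D\cap B(\bar x,\rho)\cap Q:\sigma_{z_Q}(x)\le\eps\}.$$
For small $\delta$, \eqref{taylor} gives $|\sigma-\sigma_{z_Q}|\le\eps$ on $D\cap Q$. Therefore the sets $A_Q$ cover $Z_\rho$, and $\sigma\le2\eps$ on each of them. By \eqref{EB}, their points are at distance less than $\delta^2$ from $Z$. Thus
$$\Big|\bigcup_Q\Pi(A_Q)\Big|\le v(\rho+\delta^2,\delta^2).$$
Now thicken $\Pi(A_Q)$ by $(-\delta,\delta)$, first horizontally and then vertically. By (D1), at each step every line in the relevant direction meets the set in at most $M$ intervals. By Fubini's theorem, each step adds an area of at most $C\delta$. Summing over $Q$ proves \eqref{vol}.

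Iterate \eqref{vol}, starting from $\rho=2\eta$. For small $\delta$ the radii remain below $3\eta$, and we obtain
$$v(2\eta,\delta)\le\lim_{\delta'\downarrow0}v(3\eta,\delta')+C(\delta^{1/2}+\delta+\delta^2+\delta^4+\cdots).$$
The limit equals $|\Pi(\cl Z_{3\eta})|$, which is zero because $\Pi$ is Lipschitz. Hence $v(2\eta,\delta)\le C\delta^{1/2}$. Finally, for small $\eps$, each $x\in D\cap B(\bar x,\eta)$ with $\sigma(x)\le\eps$ is at distance less than $2(\mu\eps)^{1/\gamma}$ from $Z_{2\eta}$. This gives \eqref{thin}.
\end{proof}

In the next three statements, $K$ is thin for $f$ with exponent $b$. We fix an integer $q\ge(n+2)/b$, use the Taylor degree $k=9nq$, and put
$$\Lambda_j=\{f(x):x\in K,\ \sigma(x)\le\eps_j\},\qquad w_j=\eps_j^{\,1+1/(2q)} .$$
We first show that a typical hyperplane contains few well-separated near-critical points, even when all scales are counted together.

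\begin{lemma}\label{packing}
For each $i$ there is a locally integrable function $N_i:\R\to[0,\infty]$ with the following property. If a finite set $Y\subseteq K^t:=\{x\in K:x_i=t\}$ satisfies
\begin{equation}\label{sep}
\sigma(y)\le\|y-y'\|^q\qquad\text{for all distinct }y,y'\in Y,
\end{equation}
then $\#Y\le N_i(t)$.
\end{lemma}

\begin{proof}
Put $r_p=2^{-p}$, and choose $p_0\ge0$ with $Lr_{p_0}^{k-q}\le\frac12$. By \eqref{taylor},
\begin{equation}\label{half}
|\sigma(x)-\sigma_z(x)|\le\tfrac12\|x-z\|^q\qquad\text{if }x,z\in K\text{ and }\|x-z\|\le r_{p_0}.
\end{equation}

\emph{Step 1: exceptional hyperplanes.} Suppose that $\{x\in K^t:\sigma(x)\le2r_p^q\}$ contains a connected set of diameter at least $r_p/12$. Then its image under some $\Pi_l$, $l\ne i$, contains an interval of length at least $r_p/(12\sqrt n)$. Apply Fubini's theorem to Borel hulls of the sets in \eqref{thin}. It shows that all such $t$ lie in a Borel set $E_p$ with
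$$|E_p|\le Cr_p^{qb-1}\le Cr_p^{n+1}.$$
Let $r(t)$ be the largest $r_p$ with $p\ge p_0$ such that $t\notin E_{p'}$ for all $p'\ge p$. Put $r(t)=0$ if there is none. Then
$$r(t)^{-n}\le r_{p_0}^{-n}+2^n\sum_{p\ge p_0}r_p^{-n}\mathbf 1_{E_p}(t),$$
so $r(\cdot)^{-n}$ is locally integrable.

Fix $t$ with $r(t)>0$. The set $K$ is covered by $Cr(t)^{-n}$ sets of diameter at most $r(t)/2$. It therefore suffices to bound $\#Y$ by a constant independent of $t$ when $\diam Y\le r(t)/2$. We assume this from now on.

\emph{Step 2: the set $Y$ seen from one of its points.} For $z\in Y$, let
$$\Sigma_z=\{x\in K^t:\sigma_z(x)\le\tfrac32\|x-z\|^q\}.$$
By (D1), $\Sigma_z$ has at most $M$ components, where the integer $M$ is independent of $z$ and $t$. By \eqref{sep} and \eqref{half}, $\Sigma_z$ contains every $y\in Y\setminus\{z\}$. We claim that the component of such a point $y$ lies in $B(y,\delta/3)$, where $\delta=\|y-z\|$.

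Choose $p$ with $r_p/4<\delta\le r_p/2$. Then $r_p<2r(t)$, and so $r_p\le r(t)$. If the claim fails, there is a path in $\Sigma_z\cap\cl B(y,\delta/3)$ from $y$ to the boundary of this ball. Its diameter exceeds $r_p/12$. Its points satisfy $\|x-z\|\le4\delta/3<r_p$, so \eqref{half} gives $\sigma(x)\le2r_p^q$ along the path. Hence $t\in E_p$, contrary to $r_p\le r(t)$.

\emph{Step 3: counting.} There is an integer $\kappa=\kappa(n)$ such that every bounded set $X\subseteq\R^n$ is the union of at most $\kappa$ subsets of diameter at most $\frac14\diam X$. Suppose that $\#Y>\kappa^M$. The pigeonhole principle gives sets $Y=Y_0\supseteq Y_1\supseteq\dots\supseteq Y_M$ with $\#Y_M\ge2$ and $\diam Y_{m+1}\le\frac14\diam Y_m$.

Choose $z\in Y_M$, and choose $y^m\in Y_m$ with $\|y^m-z\|\ge\frac12\diam Y_m$. For $m'>m$ we have $\|y^{m'}-z\|\le\frac12\|y^m-z\|$, and therefore $\|y^{m'}-y^m\|\ge\frac12\|y^m-z\|$. By Step 2, the $M+1$ points $y^0,\dots,y^M$ lie in different components of $\Sigma_z$. This is impossible, so $\#Y\le\kappa^M$.
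\end{proof}

Next, near a given point, near-critical values that disappear at the following scale can occur at only boundedly many scales.

\begin{lemma}\label{scales}
There is $M$ such that, for every $z\in K$, at most $M$ indices $j$ admit a point $x\in K$ with
\begin{equation}\label{witness}
\|x-z\|^q\le3\eps_j,\qquad\sigma(x)\le3\eps_j,\qquad d(f(x),\Lambda_{j+1})\ge w_j .
\end{equation}
\end{lemma}

\begin{proof}
For $s\in f_z(K)$, define
$$\omega(s)=\inf\big\{\max\{\sigma_z(x),\|x-z\|^q\}:x\in K,\ f_z(x)=s\big\}.$$
By (D3), the domain of $\omega$ splits into a uniformly bounded number of intervals on which $\omega$ is monotone. Lemma \ref{section}, applied to $\{x\in K:\sigma_z(x)\le\eps,\ \|x-z\|^q\le\eps\}$ with $J=\R$, gives
\begin{equation}\label{omega}
|\{s:\omega(s)<\eps\}|\le C\eps^{1+1/q}.
\end{equation}
We may discard the indices $j$ below any threshold that is independent of $z$. In particular, since $k>2q$, we may assume that $j\ge2$ and that the right side of \eqref{taylor} is at most $\eps_j^2$ when $\|x-z\|^q\le3\eps_j$.

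Let $x$ satisfy \eqref{witness}, and let $I$ be the piece of the partition containing $f_z(x)$. By monotonicity, $I'=\{s\in I:\omega(s)<4\eps_j\}$ is an interval, and it contains $f_z(x)$. By \eqref{omega}, its length is at most $C\eps_j^{1+1/q}$.

Suppose that $\inf_I\omega<\eps_j/4$. Then there is $x'\in K$ with $f_z(x')\in I'$, $\sigma_z(x')<\eps_j/4$ and $\|x'-z\|^q<\eps_j/4$. It follows that $\sigma(x')\le\eps_{j+1}$, and so
$$d(f(x),\Lambda_{j+1})\le|f(x)-f(x')|\le C\eps_j^{1+1/q}+2\eps_j^2 .$$
For large $j$ the right side is less than $w_j$, which contradicts \eqref{witness}. Hence $\eps_j/4\le\inf_I\omega<4\eps_j$. Each piece $I$ thus accounts for at most four indices $j$.
\end{proof}

\begin{proposition}\label{key}
Let $\bar x\in\dom f$. If a set $K$ is thin for $f$ and contains $U_f(\bar x,\eta)\cap\dom\partial h$ for some $\eta>0$, then $f$ has summable near-critical values at $\bar x$.
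\end{proposition}

\begin{proof}
We have $V_j\subseteq\Lambda_j$. All indices $j$ below are taken beyond a fixed large threshold.

\emph{Step 1: definable approximations.} Tile $\R^n$ by half-open cubes of side $\delta_j=\eps_j^{1/(4nq)}$, and let $\mathcal Q_j$ consist of those that meet $K$. Then $\#\mathcal Q_j\le C\eps_j^{-1/(4q)}$. For $Q\in\mathcal Q_j$, choose $z\in K\cap Q$ and write $f_Q$, $\sigma_Q$ for $f_z$, $\sigma_z$. Since $\delta_j^k=\eps_j^{9/4}$, the error in \eqref{taylor} is at most $\eps_j^2$ on $K\cap Q$. Put
$$A_Q=\{x\in K\cap Q:\sigma_Q(x)\le2\eps_j\},\qquad I_j=\bigcup_{Q\in\mathcal Q_j}f_Q(A_Q).$$
By (D1), $I_j$ is a union of at most $C\eps_j^{-1/(4q)}$ intervals. By Lemma \ref{section}, $|I_j|\le C\eps_j^{1-1/(4q)}$, so $|I_j|\to0$. Moreover,
\begin{equation}\label{incl}
\Lambda_j\subseteq I_j+[-\eps_j^2,\eps_j^2].
\end{equation}
Hence $\eps_j\cN(\Lambda_j,\eps_j^2)\le\eps_j^{-1}|I_j|+C\eps_j^{1-1/(4q)}$, and it suffices to show that $\sum_j\eps_j^{-1}|I_j|<\infty$.

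\emph{Step 2: values that disappear.} Let $J_j=\{s\in I_j:d(s,I_{j+1})>2w_j\}$. Thickening the intervals of $I_{j+1}$ by $2w_j$ shows that
$$|I_j|\le|I_{j+1}|+|J_j|+C\eps_j^{1+1/(4q)} .$$
As $|I_j|\to0$, we get $|I_j|\le\sum_{m\ge j}\big(|J_m|+C\eps_m^{1+1/(4q)}\big)$. Therefore
$$\sum_j\eps_j^{-1}|I_j|\le2\sum_m\big(\eps_m^{-1}|J_m|+C\eps_m^{1/(4q)}\big).$$
It remains to bound $\sum_j\eps_j^{-1}|J_j|$. For $Q\in\mathcal Q_j$, put $A'_Q=\{x\in A_Q:f_Q(x)\in J_j\}$. Lemma \ref{section} gives
\begin{equation}\label{crofton}
\sum_j\eps_j^{-1}|J_j|\le C\sum_{i=1}^n\sum_j\sum_{Q\in\mathcal Q_j}|\Pi_i(A'_Q)|=C\sum_{i=1}^n\int_\R n_i(t)\,dt,
\end{equation}
where $n_i(t)$ is the number of pairs $(j,Q)$ with $Q\in\mathcal Q_j$ and $t\in\Pi_i(A'_Q)$.

\emph{Step 3: counting on a hyperplane.} Fix $i$ and $t$, and take any finite collection of pairs counted by $n_i(t)$. For each pair $(j,Q)$, choose $x\in A'_Q$ with $x_i=t$, and assign to it the radius $(3\eps_j)^{1/q}$. By \eqref{taylor} and \eqref{incl},
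\begin{equation}\label{chosen}
\sigma(x)\le3\eps_j,\qquad d(f(x),\Lambda_{j+1})\ge2w_j-2\eps_j^2\ge w_j .
\end{equation}
Go through the chosen points in order of nondecreasing radius. Keep a point if its distance from every point already kept exceeds its own radius. The distance between two kept points exceeds both their radii. Thus the set $Y$ of kept points satisfies \eqref{sep}, and $\#Y\le N_i(t)$ by Lemma \ref{packing}.

Each chosen point lies within its own radius of some $z\in Y$; attach its pair to one such $z$. By \eqref{chosen} and Lemma \ref{scales}, the pairs attached to a given $z$ involve at most $M$ indices $j$. Since $(3\eps_j)^{1/q}\le\delta_j$, they involve at most $3^n$ cubes for each $j$. Consequently $n_i(t)\le3^nMN_i(t)$. The function $n_i$ vanishes outside a bounded interval, so the right side of \eqref{crofton} is finite.
\end{proof}

We can now prove the main result.

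\begin{theorem}\label{main}
Let $f$ satisfy {\rm(A)}, and let $W$ be a neighborhood of $\bar x\in\dom f$. Assume that one of the following conditions holds:
\begin{enumerate}
\item[(i)] $\bar x$ is a local minimizer, $f$ satisfies the LSEB at $\bar x$ with some exponent, and $\cH^2(W\cap\lev_{\le f(\bar x)}f)=0$;
\item[(ii)] $\bar x\in\crit f$, $\partial f$ is H\"older subregular at $\bar x$, and $\cH^2(W\cap\cl\crit f)=0$.
\end{enumerate}
Then $f$ has summable near-critical values at $\bar x$ and satisfies the Kurdyka inequality at $\bar x$. In case {\rm(i)}, if $h$ is continuous on its domain, the desingularizing function can be chosen $C^1$ on $(0,\eta)$.
\end{theorem}

\begin{proof}
We verify the hypotheses of Lemma \ref{EBthin}. In case (ii), take $D=\dom\partial h$ and $\eta$ small.

In case (i), let $S=\lev_{\le f(\bar x)}f$, let $\nu$ be as in the LSEB, and take
$$D=\{x\in\dom\partial h:h(x)<h(\bar x)+\nu/2\}.$$
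Choose a ball $B(\bar x,8\eta)\subseteq W$ on which the LSEB applies, $f\ge f(\bar x)$, and $|g-g(\bar x)|<\nu/2$. The points of $S$ in this ball are local minimizers and belong to $D$. The points of $D$ in this ball satisfy $f<f(\bar x)+\nu$, so $d^\gamma(x,S)\le\mu\sigma(x)$ holds at all of them. Since $S$ is closed, $S$ and $Z=D\cap\crit f$ coincide in the ball. Both contain $\bar x$, so $d(\cdot,S)=d(\cdot,Z)$ on $B(\bar x,4\eta)$. This proves \eqref{EB} and the condition on $\cl Z$.

In both cases $K=D\cap B(\bar x,\eta)$ is thin for $f$. By continuity of $g$, it contains $U_f(\bar x,\eta')\cap\dom\partial h$ for small $\eta'$. The conclusions follow from Proposition \ref{key} and Lemma \ref{StoK}.
\end{proof}

\begin{remark}\label{finite}
The measure conditions hold whenever the sets in question have Hausdorff dimension less than two. They are not assumed to be manifolds, or to have finite length. In (ii), $f$ is not assumed constant on $\crit f$ near $\bar x$. For a given exponent $\gamma$, the proof uses only $g\in C^{k+1}$ with $k=9n\lceil2(n+2)\gamma\rceil$.
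\end{remark}

For smooth functions of two variables, the measure condition can be removed by the following unique continuation property. Statements of this type are familiar from the theory of {\L}ojasiewicz ideals \cite[Chapter V]{Tou}. We include a direct proof.

\begin{lemma}\label{uc}
Let $F$ be a vector-valued $C^\infty$ map on a neighborhood of the closure of an open disc $\Delta\subseteq\R^2$, with zero set $X$. If $d^\gamma(u,X)\le\mu\|F(u)\|$ on $\Delta$, then either $|X\cap\Delta|=0$ or $\Delta\subseteq X$.
\end{lemma}

\begin{proof}
Fix an integer $m>\gamma$. By equivalence of norms and scaling, there is $R\ge1$ such that every polynomial $P$ of degree less than $m$ satisfies
$$\delta\sup_{B(u,(R+1)\delta)}\|\nabla P\|\le\tfrac12\sup_{B(u,R\delta)}|P|\qquad\text{for all }u\text{ and }\delta>0 .$$
Suppose that $B(u,(R+1)\delta)\subseteq\Delta$ and $d(\cdot,X)<\delta$ on $B(u,R\delta)$. The mean value theorem then gives $|P(u)|\le2\sup_{X\cap B(u,(R+1)\delta)}|P|$. Applying this to the Taylor polynomials of the components of $F$ at $u$, we get $\|F(u)\|\le C\delta^m$. Hence $d(u,X)<\delta/2$, provided that $\delta$ is below a fixed threshold.

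Repeat the argument with $\delta/2,\delta/4,\dots$. It follows that if $u_0\in\Delta$, $\delta$ is small, and $d(\cdot,X)<\delta$ on $B(u_0,4R\delta)$, then $B(u_0,2R\delta)\subseteq X$. This hypothesis holds for small $\delta$ at each Lebesgue density point of $X$. By the error bound, it also holds at each point where the Taylor series of $F$ vanishes, and in particular at each limit of interior points of $X$. Thus, if $|X\cap\Delta|>0$, the interior of $X\cap\Delta$ is nonempty and relatively closed in $\Delta$.
\end{proof}

\begin{theorem}\label{plane}
Let $f\in C^\infty(\R^n)$. Assume that one of the following conditions holds:
\begin{enumerate}
\item[(i)] $n=2$, and the Taylor series of $f$ at $\bar x$ is not constant;
\item[(ii)] $\dim\ker\nabla^2f(\bar x)\le2$, and either $\nabla f$ is H\"older subregular at $\bar x\in\crit f$, or $\bar x$ is a local minimizer at which $f$ satisfies the LSEB.
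\end{enumerate}
Then $f$ has summable near-critical values at $\bar x$ and satisfies the Kurdyka inequality at $\bar x$.
\end{theorem}

\begin{proof}
By Lemma \ref{StoK}, it suffices to prove summability.

(i) There are $m\ge1$, a unit vector $e$ and a disc $K$ around $\bar x$ on which $|\partial_e^mf|\ge c$. The case $m=1$ is trivial, so let $m\ge2$. Suppose that $\{|\partial_ef|\le\eps\}$ has length $\ell>0$ on a chord of $K$ parallel to $e$. It then contains $m$ points of this chord at mutual distances at least $\ell/(2m)$. The divided difference of $\partial_ef$ at these points has modulus at least $c/(m-1)!$ and at most $m\eps(2m/\ell)^{m-1}$. Thus $\ell\le C\eps^{1/(m-1)}$. By Fubini's theorem $K$ is thin for $f$, and Proposition \ref{key} applies with $h=0$.

(ii) The proof of Theorem \ref{main} shows that, for $h=0$, the LSEB at a local minimizer implies H\"older subregularity. The case $n=1$ is covered by that theorem. For $n\ge2$, choose $n-2$ partial derivatives of $f$ whose gradients at $\bar x$ are independent. There is a local diffeomorphism $\Phi(u,v)$, with $u\in\R^2$ and $\Phi(0,0)=\bar x$, such that $v$ is the vector of these partial derivatives at $\Phi(u,v)$. In particular,
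$$\|v\|\le\|\nabla f(\Phi(u,v))\| ,$$
and all nearby stationary points have $v=0$. Hence $F(u)=\nabla f(\Phi(u,0))$ satisfies the hypothesis of Lemma \ref{uc} on a small disc around $0$.

If the zero set of $F$ in this disc is null, Theorem \ref{main}(ii) applies. Otherwise $F$ vanishes on the disc, and then
$$|f(\Phi(u,v))-f(\bar x)|\le C\|v\|^2\le C\|\nabla f(\Phi(u,v))\|^2$$
near $(0,0)$. In this case the numbers $\cN(V_j,\eps_j^2)$ are bounded, and \eqref{sum} holds.
\end{proof}

\section{Behavior of descent sequences and Moreau envelopes}\label{s4}

Following \cite{ABS}, we call $\{x^m\}\subseteq\dom f$ a \emph{descent sequence} if there are $a_1,a_2>0$ such that, for all $m\ge1$,
\begin{equation}\label{ABS}
f(x^m)+a_1\|x^m-x^{m-1}\|^2\le f(x^{m-1}),\qquad\sigma(x^m)\le a_2\|x^m-x^{m-1}\| .
\end{equation}
Under the usual step size rules, this covers the gradient, proximal point and proximal gradient methods. The standard proof of finite length uses concavity of the desingularizing function. We use \eqref{sum} instead.

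\begin{theorem}\label{descent}
Let $f$ be proper and closed, with summable near-critical values at $\bar x$; for instance, let Theorem \ref{main} or \ref{plane} apply. Let $\{x^m\}$ be a descent sequence such that $(x^m,f(x^m))\to(\bar x,f(\bar x))$ along a subsequence. Then $\sum_m\|x^m-x^{m-1}\|<\infty$ and $x^m\to\bar x$.
\end{theorem}

\begin{proof}
Put $\ell_m=\|x^m-x^{m-1}\|$, and let $\eta$ be as in Definition \ref{defS}. By \eqref{ABS}, $f(x^m)\to f(\bar x)$ and $\ell_m\to0$. After dropping finitely many terms, we may assume that $|f(x^m)-f(\bar x)|<\eta$, $a_2\ell_m\le1$ and $\ell_m<\eta/3$ for all $m$.

Consider the indices $m$ with $x^m\in B(\bar x,\eta)$ and $\eps_{j+1}<a_2\ell_m\le\eps_j$. For these, $f(x^m)\in V_j$. If $m<m'$ are two of them, then
$$f(x^m)-f(x^{m'})\ge a_1\ell_{m'}^2\ge\frac{a_1}{4a_2^2}\,\eps_j^2 .$$
So there are at most $(1+4a_2^2/a_1)\,\cN(V_j,\eps_j^2)$ such indices. By \eqref{sum},
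$$\sum_{m:\ x^m\in B(\bar x,\eta)}\ell_m<\infty .$$
Choose $m_0$ such that $\|x^{m_0}-\bar x\|<\eta/3$ and the tail of this series beyond $m_0$ is less than $\eta/3$. If $x^{m_0},\dots,x^m$ lie in $B(\bar x,\eta)$, then $\|x^m-\bar x\|<2\eta/3$, and so $x^{m+1}\in B(\bar x,\eta)$. By induction the sequence stays in this ball. It therefore has finite length, and its limit is $\bar x$.
\end{proof}

Recall from \cite{Wang} that the uniformized LSEB (u-LSEB) on a compact set asks for the LSEB at all its points, with common constants.

\begin{corollary}
\begin{enumerate}
\item[(a)] Let $f$ satisfy {\rm(A)}, and let $\Omega=\arg\min f$ be nonempty and compact with $\cH^2(\Omega)=0$. If $f$ satisfies the u-LSEB on $\Omega$ with some exponent, then every bounded minimizing descent sequence has finite length.
\item[(b)] A descent sequence of $f\in C^\infty(\R^2)$ has finite length if it has a cluster point at which the Taylor series of $f$ is not constant.
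\end{enumerate}
\end{corollary}

\begin{proof}
In (a), every cluster point lies in $\Omega$ because $f$ is closed. Apply Theorem \ref{descent}, together with Theorem \ref{main}(i) for (a) and Theorem \ref{plane}(i) for (b).
\end{proof}

Next, let $e_\lambda f(x)=\inf_y\{f(y)+\frac1{2\lambda}\|y-x\|^2\}$ be the Moreau envelope, and let $P_\lambda f(x)$ be the set of points attaining the infimum. Prox-boundedness and its threshold $\lambda_f$ are as in \cite[Definition 1.23]{RW}.

\begin{theorem}\label{moreau}
Let $f$ be proper, closed and prox-bounded, let $\lambda\in(0,\lambda_f)$, and let $0\in\partial e_\lambda f(\bar x)$. If $f$ has summable near-critical values at $\bar x$, then so does $e_\lambda f$. In particular, if the hypotheses of Theorem \ref{main} hold, then $e_\lambda f$ satisfies the Kurdyka inequality at $\bar x$.
\end{theorem}

\begin{proof}
By \cite[Example 10.32]{RW}, $\partial e_\lambda f(x)\subseteq\lambda^{-1}(x-P_\lambda f(x))$. Hence $\bar x\in P_\lambda f(\bar x)$ and $e_\lambda f(\bar x)=f(\bar x)$. Let $\eta$ and $V_j$ be as in Definition \ref{defS} for $f$.

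Suppose that $x\in U_{e_\lambda f}(\bar x,\eta/2)$ and $\sigma_{e_\lambda f}(x)\le\eps_j$. Then there is $y\in P_\lambda f(x)$ with $\|x-y\|\le\lambda\eps_j$. Since $\lambda^{-1}(x-y)\in\partial f(y)$, we have
$$\sigma_f(y)\le\eps_j,\qquad0\le e_\lambda f(x)-f(y)\le\lambda\eps_j^2/2 .$$
For large $j$, it follows that $y\in U_f(\bar x,\eta)$, and so $e_\lambda f(x)\in V_j+[0,\lambda\eps_j^2/2]$. This set is covered by at most $(2+\lambda/2)\,\cN(V_j,\eps_j^2)$ intervals of length $\eps_j^2$.
\end{proof}

We now show that the results cannot be improved in three natural directions. For a smooth function $G\ge0$ on $\R^m$, define
\begin{equation}\label{fG}
f_G(u,y)=y^2\big(3y^2-20yG(u)+36G(u)^2\big),\qquad(u,y)\in\R^m\times\R .
\end{equation}
The quadratic form in parentheses is positive definite, so $\min f_G=0$ and $\arg\min f_G=\{y=0\}$. Moreover,
\begin{equation}\label{gradG}
\partial_yf_G=12y(y-2G)(y-3G),\qquad\nabla_uf_G=y^2(72G-20y)\nabla G .
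\end{equation}
Suppose that $\|\nabla G\|\ge G/3$ on an open set $O$, and let $u\in O$. If $G\le y\le\frac72G$, then $\|\nabla_uf_G\|\ge\frac23y^2G^2\ge cy^4$. Otherwise, $|y-2G|$ and $|y-3G|$ are at least $|y|/7$, and $|\partial_yf_G|\ge c|y|^3$. Hence
\begin{equation}\label{EBG}
\|\nabla f_G(u,y)\|\ge cy^4\qquad\text{on }O\times(-1,1).
\end{equation}
So $f_G$ satisfies the LSEB with exponent $4$ at each point of $O\times\{0\}$. Finally,
\begin{equation}\label{valley}
f_G=27G^4\quad\text{and}\quad\|\nabla f_G\|=108\,G^3\|\nabla G\|\qquad\text{when }y=3G .
\end{equation}

The first example is a smooth function of the kind sought in \cite[Section 5]{Wang}. It satisfies the LSEB, it is not a KL function, and descent sequences still converge.

\begin{example}\label{ex1}
Let $m=1$ and $G(0)=0$. For $u\ne0$, put $s=1/|u|$ and
$$G(u)=\exp\big(-s-(1-s^{-2})\sin s\big).$$
Then $G\in C^\infty(\R)$. For $s\ge2$,
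\begin{align*}
\frac{|G'|}{G}&=s^2\big|1+(1-s^{-2})\cos s+2s^{-3}\sin s\big|\\
&\ge s^2\Big(1-\sqrt{(1-s^{-2})^2+4s^{-6}}\Big)\ge\frac12 .
\end{align*}
Thus $f=f_G$ satisfies the LSEB at the origin, and its solution set is a line. By Theorems \ref{main} and \ref{descent}, every descent sequence that clusters at the origin converges to it with finite length.

When $s$ is an odd multiple of $\pi$, we have $|G'|=G$. By \eqref{valley}, there are points tending to the origin at which $\|\nabla f\|=4f>0$. A concave desingularizing function $\varphi$ satisfies $r\varphi'(r)\le\varphi(r)$. At these points it would give
$$1\le\varphi'(f)\|\nabla f\|\le4\varphi(f)\to0 .$$
So $f$ has no concave desingularizing function at the origin, and in particular no KL exponent.
\end{example}

The second example shows that Theorem \ref{main} fails for a two-dimensional solution set, and that Theorem \ref{plane} fails for three variables. It inserts into \eqref{fG} a spiral of the type used in \cite{PdM,AMA}.

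\begin{example}\label{ex2}
Let $m=2$, with polar coordinates $(\rho,\vartheta)$ for $u$. Put $G=0$ for $\rho\le1$. For $\rho>1$, put
$$s=\frac1{\rho-1},\qquad\beta=s-\vartheta,\qquad G=\exp(-s-2\sin\beta).$$
Then $G\in C^\infty(\R^2)$, and for $\rho>1$,
\begin{equation}\label{spiral}
-\nabla G/G=(1+2\cos\beta)\nabla s-2\cos\beta\,\nabla\vartheta .
\end{equation}
The vectors $\nabla s$ and $\nabla\vartheta$ are orthogonal, with norms $s^2$ and $1/\rho$. For $1<\rho<2$, it follows that
$$\|\nabla G\|\ge G\max\{|1+2\cos\beta|,|\cos\beta|\}\ge G/3 .$$
So $f=f_G\in C^\infty(\R^3)$ has the plane $\{y=0\}$ as its solution set, and satisfies the LSEB at each point of the circle $\Gamma=\{\rho=1,\ y=0\}$. Its Taylor series at each point of $\Gamma$ is $3y^4$.

\emph{The Kurdyka inequality fails at every $\bar x\in\Gamma$.} Consider the curve $\beta=2\pi/3$, $y=3G$, parametrized by $s$. By \eqref{valley} and \eqref{spiral}, along this curve $f$ equals $r(s)=27e^{-4s-4\sqrt3}$, and $0<\|\nabla f\|\le4r(s)=|r'(s)|$. For each $\eta>0$, the curve lies in $U_f(\bar x,\eta)$ for a set $E$ of parameters of infinite measure. Any $\psi$ as in Definition \ref{defK} would satisfy
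$$\int_0^\eta\psi\ge\int_E\psi(r(s))\,|r'(s)|\,ds\ge|E|=\infty .$$

\emph{Gradient descent fails to converge from an open set of initial points.} Put $w=y/G$, and consider the nonempty open set
$$\mathcal T=\big\{1<\rho<2,\ \ \beta\in(\tfrac\pi2,\pi)\bmod2\pi,\ \ w\in(\tfrac52,\tfrac72),\ \ f<\nu\big\}.$$
On $\mathcal T$ we have $f\ge27G^4$, so $s\to\infty$ uniformly as $\nu\downarrow0$. Let $x\in\mathcal T$ and $x^+=x-\tau\nabla f(x)$, where $0<\tau\le1$. By \eqref{gradG},
$$u^+-u=-\tau\alpha G^3\nabla G=O(\tau s^2G^4),$$
where $\alpha=w^2(72-20w)$ lies between positive constants. Recall that $G\le e^{2-s}$. On the segment $[u,u^+]$ we have $\nabla\log G=O(s^2)$ and $\nabla^2\beta=O(s^3)$. Thus $G^+/G=1+O(\tau s^4G^4)$, and \eqref{gradG} and \eqref{spiral} give
\begin{align*}
\beta^+-\beta&=\tau\alpha s^4G^4\big(1+2\cos\beta+o(1)\big),\\
w^+-w&=-\tau G^2\big(12w(w-2)(w-3)+o(1)\big),
\end{align*}
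uniformly in $x$ and $\tau$ as $\nu\downarrow0$.

Both increments tend to zero uniformly. Each is positive near the left end of the interval prescribed in $\mathcal T$, and negative near the right end. Since $\nabla^2f=0$ on $\Gamma$, we also have $f(x^+)\le f(x)-\frac\tau2\|\nabla f(x)\|^2$ for small $\nu$. Hence $\mathcal T$ is invariant under the iteration, for some $\nu>0$ independent of $\tau$.

Run gradient descent with a constant step $\tau\in(0,1]$ from any point of $\mathcal T$. The gradients tend to zero, so $y\to0$ by \eqref{EBG}. Therefore $G\to0$ and $s\to\infty$. The angle $\vartheta=s-\beta$ tends to infinity, with increments tending to zero. The set of cluster points of the iterates is thus the whole circle $\Gamma$.
\end{example}

\begin{corollary}\label{sharp}
Let $S\subseteq\R^n$ be a $C^\infty$ submanifold of dimension $d<n$, and let $\bar x\in S$. The following conditions are equivalent:
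\begin{enumerate}
\item[(i)] $d\le1$;
\item[(ii)] the LSEB at $\bar x$ implies the Kurdyka inequality at $\bar x$ for every $f\in C^\infty(\R^n)$ that has a local minimum at $\bar x$ and whose level set $\lev_{\le f(\bar x)}f$ coincides with $S$ near $\bar x$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem \ref{main} gives (i)$\Rightarrow$(ii). For $d\ge2$, take $f_G$ from Example \ref{ex2}, and consider the function
$$(u,u',y,y')\mapsto f_G(u,y)+\|y'\|^2,\qquad u'\in\R^{d-2},\ y'\in\R^{n-d-1}.$$
Its solution set is a subspace of dimension $d$. At a point with $(u,y)\in\Gamma$ and $(u',y')=0$, it satisfies the LSEB but not the Kurdyka inequality. Both properties are invariant under local diffeomorphisms. Transport the function by a chart that straightens $S$, and extend it to $\R^n$ by a cutoff.
\end{proof}

The last example shows that the order of smoothness in Remark \ref{finite} must grow with the exponent.

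\begin{example}
Fix an integer $p\ge3$. On the annulus $\frac12<\rho<\frac32$ in $\R^2$, put $f=0$ for $\rho=1$, and otherwise
$$s=-\log|\rho-1|,\qquad\beta=s-\vartheta,\qquad f=\exp\big(-p(s+2\sin\beta)\big).$$
The derivatives of order $m$ are $O(|\rho-1|^{p-m})$, so $f$ is $C^{p-1}$. The computation in \eqref{spiral} gives $\|\nabla f\|\ge pf/3\ge c|\rho-1|^p$. Thus $f$ satisfies the LSEB with exponent $p$ on its solution set, the unit circle. On the curve $\beta=2\pi/3$, $\rho>1$, we have $f=e^{-p(s+\sqrt3)}$ and $\|\nabla f\|\le pf$. As in Example \ref{ex2}, the Kurdyka inequality fails at every point of the circle.
\end{example}

\section{Concluding remarks}\label{s5}

For sums of a smooth and a definable function, an error bound of any exponent yields the Kurdyka inequality and finite length of descent sequences, as long as the solution set is $\cH^2$-null. The inequality passes to Moreau envelopes. The conclusions fail when the solution set is a plane in $\R^3$.

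Three questions remain. First, Corollary \ref{sharp} gives the converse only for submanifolds. We do not know whether every nowhere dense solution set of positive $\cH^2$ measure that occurs for a smooth function with the LSEB also carries a counterexample. Second, the order of smoothness in Remark \ref{finite} is necessarily at least linear in $\gamma$, but we do not know whether it must depend on $n$. Third, our argument gives no rate of convergence for the iterates, and it would be useful to find additional conditions that do.

\end{document}
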